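\documentclass[a4paper,10pt]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Pf}{\operatorname{Pf}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title[Uniform asymptotics for correlation functions of zeros]{Uniform asymptotics for correlation functions of zeros of random polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We evaluate asymptotically the G\"otze--Kaliada--Zaporozhets integral for the $k$-point correlation function of zeros of a random polynomial. Suppose that the coefficients are independent and centered, their variances form a log-concave sequence, and their standardized densities have a common exponential bound. If $N$ is the least number of dominant terms at the $k$ points and $k^5/N$ is small, the integral equals its Gaussian counterpart times $1+O(k^5/N)$. This is uniform in the degree and in the points, and the order $1/N$ is optimal. For Kac polynomials with standardized coefficients having uniformly bounded densities and moments of some order $q>2$, we also show that the whole set of real zeros near $\pm1$ is close to the Gaussian one in total variation, uniformly in large degree.
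\end{abstract}

\maketitle

\section{Introduction}
Fix positive weights $v_0,\dots,v_n$ and independent real random variables $\xi_0,\dots,\xi_n$ with Borel densities $f_0,\dots,f_n$, and put
\[
G(z)=v_0\xi_0+v_1\xi_1z+\dots+v_n\xi_nz^n .
\]
Write $\mu(B)$ for the number of zeros of $G$ in $B$. The \emph{correlation function} $\rho_k$ of the real zeros is characterized by the identity
\[
\E\,[\mu(B_1)\cdots\mu(B_k)]=\int_{B_1\times\dots\times B_k}\rho_k(\bx)\,d\bx
\]
for pairwise disjoint Borel sets $B_i\subset\R$.

Call $\bz=(z_1,\dots,z_m)\in\C^m$, $1\le m\le n$, \emph{admissible} if the polynomial $\omega(z)=\prod_i(z-z_i)$ has real coefficients. Let $[P]_j$ be the coefficient of $z^j$ in $P$, let $Q_t(z)=t_0+\dots+t_{n-m}z^{n-m}$, and set
\begin{equation}\label{eq-I}
I(\bz)=\int_{\R^{n-m+1}}\prod_{j=0}^n\frac1{v_j}f_j\Big(\frac{[\omega Q_t]_j}{v_j}\Big)\prod_{i=1}^m|Q_t(z_i)|\,dt .
\end{equation}
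The main theorem of G\"otze, Kaliada and Zaporozhets~\cite[Theorem 2.3]{GKZ1} says that
\begin{equation}\label{eq-GKZ}
\rho_k(\bx)=I(\bx)\prod_{i<j}|x_i-x_j| .
\end{equation}
Later they showed~\cite{GKZ2,GKZ3} that the mixed correlation function of $k$ real zeros and $l$ zeros in the upper half-plane is $\rho_{k,l}=2^lI(\bz)\prod_{i<j}|z_i-z_j|$. Here $\bz$ lists the given points together with the conjugates of the non-real ones, so $m=k+2l$. We always use these versions of the correlation functions. A superscript $\circ$ refers to standard Gaussian $\xi_j$ with the same weights.

The dimension of~\eqref{eq-I} grows with the degree, and the size of $\rho_k$ cannot be read off from it. For the Gaussian power series $\sum\xi_jz^j$ there is a closed Pfaffian formula, due to Forrester~\cite{Fo} and to Matsumoto and Shirai~\cite{MS}. For Gaussian Kac-type polynomials, Do, Nguyen and O'Rourke~\cite{DNO} recently proved that $\rho_k\le C^k\prod(1-x_i^2)^{-1}$ when $k=O(\log n)$ and $0<x_i\le1-n^{-1}\log^3n$. Outside the Gaussian case, Bleher and Di~\cite{BD} used a local limit theorem to find the scaling limit of $\rho_k$, with $k$ fixed, for elliptic polynomials with sufficiently regular coefficients. The universality theorems of Tao and Vu~\cite{TV} and their successors~\cite{DNV,NV,MY} need few moments and no densities. They compare integrals of correlation measures against test functions, with an additive error and for fixed $k$.

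Our aim is to determine the value of~\eqref{eq-I} itself. For log-concave weights and centered coefficients with exponentially bounded densities, we do so with a small \emph{relative} error, provided that at least $Cm^5$ terms of $G$ are dominant at each $z_i$ (Theorem~\ref{main}). The points may be complex and arbitrarily close, and $m$ may grow like a power of $n$. Under a Gaussian bound on the densities we also get $I\le C^mI^\circ$ with no restriction on the points, the weights or $m$.

For $v_j=1$ the method also handles all real zeros near $\pm1$ at once. If the coefficients are standardized and have bounded densities and bounded moments of an order $q>2$, these zeros can be coupled so as to \emph{coincide} with the Gaussian ones with high probability (Theorem~\ref{tv}).

The main tool is a local limit theorem whose constants do not depend on the dimension (Lemma~\ref{llt}).

\section{Main result}
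We first fix the notation. For $a\in\R^{n+1}$ put $G_a(z)=\sum_jv_ja_jz^j$. For a real polynomial $\Omega$ let
\[
V(\Omega)=\{a\in\R^{n+1}:\ \Omega\text{ divides }G_a\}^\perp .
\]
Let $e_0,\dots,e_n$ be the standard basis. Given a subspace $F\subset\R^{n+1}$ with orthogonal projection $P_F$, and $y\in F$, write
\[
\lambda_j(F)=|P_Fe_j|^2,\qquad p_F(y)=\int_{F^\perp}\prod_{j=0}^nf_j(y_j+b_j)\,db .
\]
Integration over $\{0\}$ means evaluation at $0$. Thus $p_F$ is a density of $P_F\xi$, where $\xi=(\xi_0,\dots,\xi_n)$. The standard Gaussian density on $F$ is denoted by $\varphi_F$.

For admissible $\bz$ put
\[
F=V(\omega^2),\qquad d=\dim F=\min(2m,n+1),\qquad H=F\cap V(\omega)^\perp,
\]
and let $w(a)=\prod_i|(G_a/\omega)(z_i)|$ for $a\in V(\omega)^\perp$. Let $Y$ be a random vector in $H$ with density proportional to $w(y)e^{-|y|^2/2}$. Its law does not depend on the $f_j$, and $1\le\dim H\le m$.

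\begin{theorem}\label{exact}
For arbitrary densities and weights and every admissible $\bz$,
\[
I(\bz)=I^\circ(\bz)\,\E\,\frac{p_F(Y)}{\varphi_F(Y)} .
\]
The vector $Y$ is symmetric, and $|Y|^2$ has the $\chi^2$ distribution with $d$ degrees of freedom.
\end{theorem}

This is the Kac--Rice formula in coordinates that do not degenerate when points merge; compare the use of linear functionals in~\cite{NS}. To apply it we need to know that the numbers $\lambda_j(F)$ are small. Call the weights \emph{log-concave} if $v_j^2\ge v_{j-1}v_{j+1}$ for $0<j<n$, and define the number of dominant terms at $z$ by
\[
N(z)=\#\Big\{j:\ v_j|z|^j\ge\tfrac12\max_iv_i|z|^i\Big\}.
\]

\begin{proposition}\label{lev}
Let the weights be log-concave. Let $\Omega$ be a real polynomial of positive degree such that $N(\zeta)\ge N\ge1$ at each of its complex zeros $\zeta$. Then, with an absolute constant $C$,
\[
\max_j\lambda_j(V(\Omega))\le C(\deg\Omega)^2/N .
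\]
\end{proposition}
For related inequalities for exponential sums on an interval see~\cite{Er}.

From now on $\E\xi_j=0$ and $\E\xi_j^2=1$. We use two conditions, each required for all $j$:
\begin{itemize}
\item[(A)] $f_j(s)\le Me^{-|s|/M}$ for all $s\in\R$;
\item[(B)] $f_j\le M$ and $\E|\xi_j|^q\le M$, where $2<q\le4$.
\end{itemize}
Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $M$ and $q$ and may change from line to line. The following is our main result.

\begin{theorem}\label{main}
Let $1\le m\le n$ and let $\bz\in\C^m$ be admissible.

{\rm(i)} Assume {\rm(A)}, let the weights be log-concave, and put $N=\min_iN(z_i)$. If $m^5\le cN$, then
\[
\left|\frac{I(\bz)}{I^\circ(\bz)}-1\right|\le\frac{Cm^5}{N}.
\]

{\rm(ii)} If $f_j(s)\le Me^{-s^2/M}$ for all $j$ and $s$, then $I(\bz)\le C^mI^\circ(\bz)$ for arbitrary weights.

At distinct points, the same bounds hold for the ratios $\rho_k/\rho_k^\circ$ and $\rho_{k,l}/\rho^\circ_{k,l}$, with $m=k$ and $m=k+2l$ respectively.
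\end{theorem}

The three classical families have log-concave weights. The numbers $v_j^2|z|^{2j}$ are proportional to geometric, binomial and Poisson weights, which gives
\[
\begin{array}{lll}
\text{Kac:}&v_j=1,&N(z)\ge c\,(n^{-1}+|\log|z||)^{-1};\\[2pt]
\text{elliptic:}&v_j^2=\binom nj,&N(z)\ge c\sqrt n\,|z|/(1+|z|^2);\\[2pt]
\text{Weyl:}&v_j^2=1/j!,&N(z)\ge c|z|\quad\text{for }|z|\le\sqrt n .
\end{array}
\]

The order $1/N$ in (i) cannot be improved. Take $v_j=1$, so that $N(1)=n+1$. Let $\xi_j$ be conditionally centered Gaussian with independent variances $\sigma_j^2$, equal to $1/2$ or $3/2$ with probability $1/2$ each. Put $S_r=\sum_j\sigma_j^2(j-n/2)^r$ and $s=\pi\rho_1^\circ(1)$. Since~\eqref{eq-I} is linear in each $f_j$, the Gaussian Kac--Rice formula gives
\[
\pi\rho_1(1)=\E\sqrt{S_2/S_0-(S_1/S_0)^2},\qquad s^2=\frac1{n+1}\sum_j(j-n/2)^2 .
\]
By exchangeability $\E(S_2/S_0)=s^2$. Also $\E S_1^2=(n+1)s^2/4$ and $S_0\le3(n+1)/2$. Jensen's inequality then yields $\rho_1(1)/\rho_1^\circ(1)\le1-1/(18(n+1))$. We do not claim that the power $m^5$ is optimal.

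For Kac polynomials the answer has a closed form. For $s,t\in(-1,1)$ put $r=\sqrt{(1-s^2)(1-t^2)}$ and, with $\operatorname{sgn}0=0$,
\[
\mathbb K(s,t)=\begin{pmatrix}
\dfrac{s-t}{r(1-st)^2}&\dfrac{1-t^2}{r(1-st)}\\[10pt]
-\dfrac{1-s^2}{r(1-st)}&\operatorname{sgn}(t-s)\arcsin\dfrac r{1-st}
\end{pmatrix}.
\]
By~\cite[Theorem 2.1]{MS}, the real zeros of the Gaussian power series have correlation functions $\pi^{-k}\Pf(\mathbb K(x_i,x_j))_{i,j=1}^k$.

\begin{corollary}\label{pf}
Assume {\rm(A)}, $v_j=1$, $n\ge2$ and $k^5\delta\le c$. For all distinct real $x_1,\dots,x_k$ with $8kn^{-1}\log n\le\log(1/|x_i|)\le\delta$,
\[
\rho_k(\bx)=\pi^{-k}\Pf\big(\mathbb K(x_i,x_j)\big)_{i,j=1}^k\,\big(1+O(k^5\delta)\big).
\]
\end{corollary}

\section{Uniformly distributed coefficients}
Let $v_j=1$ and let the $\xi_j$ be uniform on $[-\sqrt3,\sqrt3]$. This case has an arithmetic meaning. By~\cite[Theorems 3.1 and 4.1]{GKZ3}, for $n\ge2$, the number of ordered $k$-tuples of real conjugate algebraic numbers of degree $n$ and height at most $Q$ in a box $B$ is
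\[
\frac{(2Q)^{n+1}}{2\zeta(n+1)}\left(\int_B\rho_k(\bx)\,d\bx+o(1)\right),\qquad Q\to\infty .
\]
Formula~\eqref{eq-GKZ} expresses $\rho_k$ as an integral over a polytope of dimension $n-k+1$. Both parts of Theorem~\ref{main}, and Corollary~\ref{pf}, apply to it with absolute constants. For example, the two parts together with Kac's formula~\cite{Kac} for $\rho_1^\circ$ show that the density of real algebraic numbers of degree $n$ is
\[
\rho_1(x)=\frac1\pi\sqrt{\frac1{(1-x^2)^2}-\frac{(n+1)^2x^{2n}}{(1-x^{2n+2})^2}}\;\Big(1+O\big(n^{-1}+|\log|x||\big)\Big)
\]
for all $x\ne0$. At $x=\pm1$ the square root is understood by continuity.

\section{The joint law of the real zeros}
Let $v_j=1$. Denote by $Z(a)$ the set of zeros of $G_a$ in
\[
U_\delta=\{x\in\R:\ e^{-\delta}\le|x|\le e^\delta\},
\]
and let $\gamma$ be a standard Gaussian vector in $\R^{n+1}$. By Kac's formula, $G_\gamma$ has about $\frac2\pi\log n$ real zeros on average, and only $O(\log(1/\delta))$ of them lie outside $U_\delta$.

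\begin{theorem}\label{tv}
Assume {\rm(B)} and $v_j=1$. For all $0<\delta\le1/3$ and $n\ge1/\delta$,
\[
\sup_{\mathcal B}\big|\P(Z(\xi)\in\mathcal B)-\P(Z(\gamma)\in\mathcal B)\big|\le C\delta^{q/2-1}\log^{42}(1/\delta),
\]
where $\mathcal B$ runs over all measurable families of finite subsets of $U_\delta$.
\end{theorem}

The bound does not depend on $n$. No such statement holds for coefficients $\pm1$, because then $Z(\xi)$ takes finitely many values, while the law of $Z(\gamma)$ has no atom except $\varnothing$.

\begin{corollary}
Let $\xi_0,\xi_1,\dots$ satisfy {\rm(B)} and let $0<\delta\le1/3$. On the set $\{x\in\R:e^{-\delta}\le|x|<1\}$, the total variation distance between the zeros of $\sum_{j\ge0}\xi_jx^j$ and the Pfaffian process with kernel $\mathbb K/\pi$ is at most $C\delta^{q/2-1}\log^{42}(1/\delta)$.
\end{corollary}
\begin{proof}
Fix $r\in(e^{-\delta},1)$. An analytic function has countably many critical values, and $\xi_0$ has a density. Hence almost surely the series has only simple zeros and does not vanish at $\pm r$ or $\pm e^{-\delta}$. So the real zeros of its partial sums in $\{e^{-\delta}\le|x|\le r\}$ converge to its own. Total variation distance is lower semicontinuous under weak convergence, so Theorem~\ref{tv} gives the bound on this set. Now let $r\uparrow1$.
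\end{proof}

\section{Proof of Theorem~\ref{exact}}
The relation $G_a=\omega Q_t$ defines a linear isomorphism $t\mapsto a$ of $\R^{n-m+1}$ onto $V(\omega)^\perp=H\oplus F^\perp$. If $b\in F^\perp$, then $G_b/\omega$ vanishes at every $z_i$, so $w(y+b)=w(y)$ for $y\in H$. Tonelli's theorem gives
\[
I(\bz)=J\int_{V(\omega)^\perp}w(a)\prod_jf_j(a_j)\,da=J\int_Hw(y)p_F(y)\,dy,
\]
where $J>0$ does not depend on the $f_j$. In the Gaussian case $p_F=\varphi_F$ and $0<I^\circ(\bz)<\infty$. Dividing, we obtain the formula.

The function $w$ is even and positively homogeneous of degree $m$, and $\dim H=d-m$. Hence $Y$ is symmetric and $|Y|$ has density proportional to $r^{d-1}e^{-r^2/2}$. \qed

\section{Proof of Theorem~\ref{main}}
\begin{lemma}[Brascamp--Lieb inequality]\label{bl}
Let $F\subset\R^{n+1}$ be a nonzero subspace and $\lambda_j=\lambda_j(F)$. For Borel functions $g_j\ge0$,
\[
\int_F\prod_{j:\lambda_j>0}g_j(t_j)\,dt\le\prod_{j:\lambda_j>0}\left(\int_\R g_j(\sqrt{\lambda_j}\,s)^{1/\lambda_j}ds\right)^{\lambda_j}.
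\]
\end{lemma}
\begin{proof}
This is Ball's form~\cite{Ball} of the inequality, applied to the unit vectors $P_Fe_j/\sqrt{\lambda_j}$ with weights $\lambda_j$.
\end{proof}

We record a consequence. If the $g_j$ are bounded and integrable and all $\lambda_j(F)<1$, then
\begin{equation}\label{eq-cont}
y\longmapsto\int_{F^\perp}\prod_jg_j(y_j+b_j)\,db\quad\text{is continuous on }F .
\end{equation}
Indeed, by Lemma~\ref{bl} for $F^\perp$, the integral is a bounded multilinear form on the spaces $L^{1/(1-\lambda_j)}(\R)$, and translation is continuous in these spaces.

\subsection{A local limit theorem}
Let $F$ be any subspace of dimension $d\ge1$, let $\lambda_j=\lambda_j(F)$, let $y\in F$, and let $\eta_j\ge\max(|y_j|,\sqrt{\lambda_j})$. Under (A) put $q=4$ and $\tilde f_j=f_j$. Under (B) put $\tilde f_j(s)=f_j(s)\ind\{\eta_j|s|\le1\}$. Define $\tilde p_F$ like $p_F$, with $\tilde f_j$ in place of $f_j$. Let $\kappa_j=\E\xi_j^3$ if $q>3$ and $\kappa_j=0$ otherwise, and set
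\[
h_F(y)=\frac16\sum_j\kappa_j(y_j^3-3\lambda_jy_j),\qquad\Delta=\sum_j\eta_j^q+\Big(\sum_j\eta_j^3\Big)^2 .
\]

\begin{lemma}\label{llt}
Assume {\rm(A)} or {\rm(B)}. If $\Delta\le c$, then
\begin{gather}
\left|\frac{\tilde p_F(y)}{\varphi_F(y)}-1-h_F(y)\right|\le C\Delta,\label{eq-llt}\\
\tilde p_F(u)\le2(2\pi)^{-d/2}e^{|y|^2/2-\langle y,u\rangle}\quad\text{for all }u\in F.\label{eq-sup}
\end{gather}
\end{lemma}

The proof uses Cram\'er's exponential tilting, and it applies Lemma~\ref{bl} on the Fourier side, as in~\cite{Ball,RV}. For pointwise estimates on \emph{random} subspaces see~\cite{EK}.

\begin{proof}
\emph{One coordinate.} Put
\[
\Lambda_j(z)=\int e^{zs}\tilde f_j(s)\,ds,\qquad\psi_j(t)=\Lambda_j(y_j+it)\,e^{-y_j^2/2-iy_jt}.
\]
We have $|e^u-\sum_{0\le r<q}u^r/r!|\le C|u|^qe^{|\Re u|}$ for $u\in\C$. Truncation changes the moment of integer order $r<q$ by at most $M\eta_j^{q-r}$. Hence, for $z=y_j+it$,
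\[
\Lambda_j(z)=1+z^2/2+\kappa_jz^3/6+O(\eta_j^q+|t|^q).
\]
Taking logarithms, we find $C_1$ and $t_0>0$ such that, for $|t|\le t_0$,
\begin{equation}\label{eq-psi}
\psi_j(t)=\exp\Big(-\frac{t^2}2+\frac{\kappa_j}6(y_j+it)^3+r_j(t)\Big),\qquad|r_j(t)|\le C_1(\eta_j^q+|t|^q).
\end{equation}
We decrease $t_0$ so that $C_1t_0^{q-2}\le1/8$.

Now let $|t|\ge t_0$. For any $\alpha\in\R$, the set of $s\in[-2,2]$ with $\operatorname{dist}(ts-\alpha,2\pi\mathbb Z)\le\varepsilon$ has measure at most $C\varepsilon$. Since $f_j\le M$ and $\P(|\xi_j|\le2)\ge3/4$, it follows that $|\E e^{it\xi_j}|\le1-2c_0$ for a constant $c_0>0$. Moreover, $|\Lambda_j(y_j+it)-\E e^{it\xi_j}|\le C\eta_j$. Together with Plancherel's theorem this gives
\begin{equation}\label{eq-far}
|\psi_j(t)|\le1-c_0\quad(|t|\ge t_0),\qquad\int_\R|\psi_j(t)|^2dt\le C .
\end{equation}

\emph{Upper bound.} Fix $j$ with $\lambda_j>0$ and put $\alpha_j=\kappa_jy_j^3/6+C_1\eta_j^q$. For $\sqrt{\lambda_j}|s|\le t_0$, formula~\eqref{eq-psi} yields
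\[
|\psi_j(\sqrt{\lambda_j}s)|^{1/\lambda_j}\le e^{\alpha_j/\lambda_j}e^{-(1+\kappa_jy_j)s^2/2}e^{u},\qquad u=C_1\lambda_j^{q/2-1}|s|^q\le s^2/8 .
\]
Here we use $e^u\le1+ue^u$. We may assume $|\kappa_jy_j|\le1/4$ and $|\alpha_j|\le c_0/2$. By~\eqref{eq-far}, the integral over the remaining $s$ is at most
\[
C\lambda_j^{-1/2}(1-c_0)^{1/\lambda_j-2}\le C\lambda_je^{\alpha_j/\lambda_j}.
\]
Therefore
\begin{align*}
\lambda_j\log\int_\R|\psi_j(\sqrt{\lambda_j}s)|^{1/\lambda_j}\frac{ds}{\sqrt{2\pi}}
&\le\alpha_j+\lambda_j\log\big((1+\kappa_jy_j)^{-1/2}+C\lambda_j^{q/2-1}\big)\\
&\le\frac{\kappa_j}6(y_j^3-3\lambda_jy_j)+C\eta_j^q .
\end{align*}
If $\lambda_j=0$, then $t_j=0$ on $F$, and $\log|\psi_j(0)|$ obeys the same bound.

Put $\Psi(t)=\prod_j\psi_j(t_j)$ and $h=h_F(y)$. Note that $\sum\lambda_j=d$ and $h^2\le C\Delta$. Lemma~\ref{bl} gives
\begin{equation}\label{eq-up}
(2\pi)^{-d/2}\int_F|\Psi(t)|\,dt\le e^{h+C\Delta}\le1+h+C\Delta\le2 .
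\end{equation}
The function $e^{\langle y,u\rangle}\tilde p_F(u)$ is the marginal on $F$ of $\prod_je^{y_ja_j}\tilde f_j(a_j)$. It is integrable, and it is continuous by~\eqref{eq-cont}. So Fourier inversion holds at every $u\in F$:
\[
e^{\langle y,u\rangle}\tilde p_F(u)=(2\pi)^{-d}e^{|y|^2/2}\int_Fe^{i\langle t,y-u\rangle}\Psi(t)\,dt .
\]
This proves~\eqref{eq-sup}. For $u=y$ it reads
\begin{equation}\label{eq-inv}
\frac{\tilde p_F(y)}{\varphi_F(y)}=(2\pi)^{-d/2}\int_F\Re\Psi(t)\,dt,
\end{equation}
and the upper bound in~\eqref{eq-llt} follows from~\eqref{eq-up}.

\emph{Lower bound.} Let $\tau$ be a standard Gaussian vector in $F$, so that $\tau_j$ has variance $\lambda_j$. The event $\mathcal E=\{\max_j|\tau_j|\le t_0\}$ satisfies $\P(\mathcal E^c)\le C\sum\lambda_j^4\le C\Delta^2$. On $\mathcal E$ we have $\Psi(\tau)=e^{-|\tau|^2/2+\zeta}$, where
\[
\zeta=\zeta_0+\zeta_1,\qquad\zeta_0=\frac16\sum_j\kappa_j(y_j+i\tau_j)^3,\qquad\zeta_1=\sum_jr_j(\tau_j).
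\]
The variable $\zeta_0$ is defined everywhere and $\E\zeta_0=h$. By Minkowski's inequality, $\E|\zeta_0|^2\le C\Delta$ and $\E[|\zeta_1|^2;\mathcal E]\le C\Delta^2$. Writing $\zeta=\alpha+i\beta$, we have
\[
\Re e^\zeta+|e^\zeta|\ge(1+\alpha)(1+\cos\beta)\ge2+2\alpha-\beta^2/2-|\alpha\beta|\ge2+2\Re\zeta-|\zeta|^2 .
\]
Since $\Re\Psi+|\Psi|\ge0$ everywhere,
\[
(2\pi)^{-d/2}\int_F(\Re\Psi+|\Psi|)\,dt\ge\E\big[2+2\Re\zeta-|\zeta|^2;\mathcal E\big]\ge2+2h-C\Delta .
\]
Subtracting~\eqref{eq-up} and using~\eqref{eq-inv} completes the proof.
\end{proof}

\subsection{Part (i)}
Let $F,d,Y$ be as in Theorem~\ref{exact}, and put $\lambda=\max_j\lambda_j(F)$ and $\varepsilon=d^3\lambda$. By Proposition~\ref{lev}, $\varepsilon\le Cm^5/N$. It suffices to show that $I/I^\circ=1+O(\varepsilon)$ for small $\varepsilon$.

For $y\in F$ we have $|y_j|=|\langle y,P_Fe_j\rangle|\le\sqrt\lambda\,|y|$. With $\eta_j=\max(|y_j|,\sqrt{\lambda_j})$ this gives
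\[
\sum\eta_j^3\le\sqrt\lambda\,(|y|^3+d),\qquad\sum\eta_j^4\le\lambda(|y|^4+d),\qquad\Delta\le C\lambda(|y|^6+d^2).
\]
Let $R=c_1\lambda^{-1/6}$, so that $R^2=c_1^2d\,\varepsilon^{-1/3}$. Choose $c_1$ small, and then take $\varepsilon$ small. Then Lemma~\ref{llt} applies whenever $|y|\le R$, and $R^2\ge64d$.

We have $\E|Y|^6=d(d+2)(d+4)\le15d^3$, and hence $\P(|Y|>R)\le C\varepsilon$. Since $h_F$ is odd and $Y$ is symmetric,~\eqref{eq-llt} yields
\[
\E\Big[\frac{p_F(Y)}{\varphi_F(Y)};\,|Y|\le R\Big]=1+O(\varepsilon).
\]
For $|u|>R$, apply~\eqref{eq-sup} with $y=Ru/|u|$ to get $p_F(u)\le2(2\pi)^{-d/2}e^{-R|u|/2}$. Using the law of $|Y|$ and the inequality $\sqrt d\,|u|\ge\sum|u_i|$ in $\R^d$, we obtain
\begin{align*}
\E\Big[\frac{p_F(Y)}{\varphi_F(Y)};\,|Y|>R\Big]&\le2\int_{u\in\R^d,\,|u|>R}e^{-R|u|/2}du\\
&\le2e^{-R^2/4}\Big(\frac{8\sqrt d}R\Big)^d\le CR^{-6}\le C\varepsilon .
\end{align*}
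Part (i) now follows from Theorem~\ref{exact}.

\subsection{Part (ii)}
Rudelson and Vershynin~\cite[Theorem 1.1]{RV} proved the following. If a random vector has independent coordinates with densities bounded by $K$, then the density of its orthogonal projection onto a $d$-dimensional subspace is at most $(C_0K)^d$ almost everywhere, with $C_0$ absolute.

Suppose that $0\le g_j\le M$ and $\int g_j\le1$. Each $g_j$ lies below a probability density bounded by $M+1$, so
\begin{equation}\label{eq-RV}
\int_{F^\perp}\prod_jg_j(y_j+b_j)\,db\le C^d\quad\text{for every }y\in F .
\end{equation}
To pass from almost every $y$ to every $y$, take the factors with $e_j\in F$ out of the integral, and apply the cited theorem and~\eqref{eq-cont} in the remaining coordinates.

Since $\xi_j$ is centered and $f_j(s)\le Me^{-s^2/M}$, there is $C_2$ such that $\E e^{\theta\xi_j}\le e^{C_2\theta^2}$ and $e^{\theta s}f_j(s)\le Me^{C_2\theta^2}$ for all real $\theta,s$. Given $y\in F$, apply~\eqref{eq-RV} to
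\[
g_j(s)=e^{\theta_js-C_2\theta_j^2}f_j(s),\qquad\theta_j=y_j/(2C_2).
\]
This gives $p_F(y)\le C^de^{-|y|^2/(4C_2)}$. By Theorem~\ref{exact} and $d\le2m$,
\[
\frac{I(\bz)}{I^\circ(\bz)}\le C^d\int_{\R^d}e^{-|u|^2/(4C_2)}du\le C^m ,
\]
which completes the proof. \qed

\section{Proof of Corollary~\ref{pf}}
The hypotheses imply $N(x_i)\ge1/(2\delta)$ and $n\ge4k$. By Theorem~\ref{main} it is enough to treat $\rho_k^\circ$. We compare covariance matrices, as in~\cite[Lemma 3.2]{DNO}.

Let $\Sigma_n$ be the covariance matrix of $(G(x_1),\dots,G(x_k),G'(x_1),\dots,G'(x_k))$, and let $\Sigma_\infty$ be that for the power series. Their quadratic forms are $\sum_{j\le n}u_j^2$ and $\sum_{j\ge0}u_j^2$, where $u_j=\sum_i(\alpha_ix_i^j+\beta_ijx_i^{j-1})$.

Put $K=\lfloor n/2k\rfloor\ge n/4k$, so that $|x_i|^K\le n^{-2}$. For $j>n$, the linear functional $z^l\mapsto u_l$ annihilates the polynomial $z^j\prod_i(1-(x_i/z)^K)^2$. This expresses $u_j$ through earlier terms, with coefficients independent of $j$ whose moduli sum to at most $(1+n^{-2})^{2k}-1\le2/n$. By Minkowski's inequality, $\sum_{j>n}u_j^2\le4n^{-2}\sum_{j\ge0}u_j^2$. Thus
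\[
(1-4n^{-2})\Sigma_\infty\le\Sigma_n\le\Sigma_\infty .
\]
The Gaussian Kac--Rice integral $\int|t_1\cdots t_k|\varphi_\Sigma(0,t)\,dt$, where $\varphi_\Sigma$ is the centered Gaussian density, is unchanged when $\Sigma$ is multiplied by a positive scalar. Also $\varphi_\Sigma\le(\det\Sigma'/\det\Sigma)^{1/2}\varphi_{\Sigma'}$ when $\Sigma\le\Sigma'$. So the ratio of $\rho_k^\circ(\bx)$ to $\pi^{-k}\Pf(\mathbb K(x_i,x_j))$ lies between $(1-4n^{-2})^{k}$ and $(1-4n^{-2})^{-k}$. It is therefore $1+O(\delta)$. \qed

\section{Proof of Theorem~\ref{tv}}
We may assume that $\delta$ is as small as we like, and hence that $n$ is large. To each possible zero set $X$ we shall attach a subspace $F_X$ such that, for typical $a$, the event $Z(a)=X$ is decided by $P_{F_X}a$. We then apply Lemma~\ref{llt} on $F_X$.

\subsection{Regular coefficient vectors}
Put $D_j=1/\delta+\min(j,n-j)$. Let $\Phi_a(s)$ stand for any of the four functions
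\[
\sum_j(\pm1)^ja_je^{-js},\qquad\sum_j(\pm1)^ja_{n-j}e^{-js}.
\]
Their zeros in $[0,\delta]$ correspond to the points $\pm e^{-s}$ and $\pm e^s$ of $Z(a)$.

Let $T_i=2^i/\delta$ for $0\le i\le i^*$, where $i^*$ is the last index with $T_i\le n$. Cover $[0,\delta]$ by the intervals $J_i=[1/(2T_i),1/T_i]$, $i<i^*$, and $J_{i^*}=[0,1/T_{i^*}]$. Write $J_i=[s_i-\ell_i,s_i+\ell_i]$. On the complex disc $|s-s_i|\le5\ell_i/2$ we have $\Re s\ge1/(8T_i)$ if $i<i^*$, and $|s|\le4/n$ if $i=i^*$. Hence, whenever $|a_j|\le2D_j$ for all $j$,
\begin{equation}\label{eq-disc}
|\Phi_a(s)|\le CT_i^2\quad\text{for }|s-s_i|\le5\ell_i/2 .
\end{equation}

Let $\mathcal R$ be the set of $a$ with the following properties, for all four functions $\Phi_a$ and all $i$:
\begin{itemize}
\item[(R1)] $|\sum_{j\in S}a_j|\le\sqrt{\#S}\,\max_{j\in S}\log D_j$ for every arithmetic progression $S\subset\{0,\dots,n\}$ with difference $2$, including singletons;
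\item[(R2)] $|\Phi_a|\ge T_i^{-1}$ at the midpoint and the endpoints of $J_i$;
\item[(R3)] $|\Phi_a|+|\Phi_a'|\ge T_i^{-5}$ on $J_i$.
\end{itemize}
Clearly $\mathcal R=-\mathcal R$, and (R1) implies $|a_j|\le D_j$.

\begin{lemma}\label{reg}
We have $\P(\gamma\notin\mathcal R)\le C\delta$. If $a\in\mathcal R$, then $\Phi_a$ has at most $C\log T_i$ zeros in $J_i$.
\end{lemma}
\begin{proof}
There are at most $CD^2$ progressions with $D\le\max_SD_j<2D$. Each violates (R1) with probability at most $2e^{-(\log D)^2/2}$. Summing over $D=2^i/\delta$, $i\ge0$, gives $O(\delta)$. Since $\Phi_\gamma(s)$ has variance at least $1$, (R2) fails with probability at most $C\sum T_i^{-1}\le C\delta$.

Under (R1), the bound~\eqref{eq-disc} and Cauchy's estimates give $|\Phi_a'|+|\Phi_a''|\le CT_i^4$ on $J_i$. If (R3) fails on $J_i$, then $|\Phi_a|+|\Phi_a'|\le CT_i^{-5}$ at one of the $O(T_i^8)$ points of a fixed $T_i^{-9}$-net. The pair $(\Phi_\gamma(s),\Phi_\gamma'(s))$ has a density bounded by an absolute constant, as one sees by conditioning on all terms except the first two. So this has probability $O(T_i^{-2})$, and the first claim follows.

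The second claim follows from Jensen's formula,~\eqref{eq-disc} and (R2).
\end{proof}

Let $\omega_*$ be the monic polynomial whose zeros are the points $\pm e^{s_i},\pm e^{-s_i}$, $0\le i\le i^*$, each of multiplicity $\lceil50\log T_i\rceil$. For a finite set $X\subset U_\delta$ put
\[
\omega_X(z)=\prod_{x\in X}(z-x),\qquad F_X=V(\omega_*\omega_X^2).
\]

\begin{lemma}\label{stab}
Let $a\in\mathcal R$ and $X=Z(a)$. If $a'-a\in F_X^\perp$ and $|a'_j|\le D_j$ for all $j$, then $Z(a')=X$.
\end{lemma}
\begin{proof}
Let $b=a'-a$. Then $\Phi_b$ satisfies~\eqref{eq-disc} and vanishes at $s_i$ to order at least $50\log T_i$. By the Schwarz lemma,
\[
|\Phi_b(s)|\le CT_i^2(4/5)^{50\log T_i}\le CT_i^{-9}\quad\text{for }|s-s_i|\le2\ell_i .
\]
Cauchy's estimate gives $|\Phi_b|+|\Phi_b'|<T_i^{-5}$ on $J_i$.

By (R2) and (R3), for $0\le t\le1$ the function $\Phi_{a+tb}$ has no multiple zero in $[0,\delta]$ and does not vanish at $0$ or $\delta$. So the number of its zeros in $[0,\delta]$ does not depend on $t$. Since $G_b$ vanishes on $X$, every zero of $\Phi_a$ in $[0,\delta]$ is a zero of $\Phi_{a'}$. Hence $\Phi_{a'}$ has no others there.
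\end{proof}

\subsection{Smallness of the coordinates}
For a power series $A$ let $\|A\|$ be the $\ell^2$ norm of its coefficients, that is, its norm in the Hardy space $H^2$. The next lemma is a form of a construction of Hal\'asz~\cite{Ha}; a similar product appears in~\cite{BKS}.

\begin{lemma}\label{hal}
Let $L\ge d\ge1$ be integers. Suppose that at most $d$ points $\zeta_i$ with $|\zeta_i|\ge1$ are given, repetitions allowed. There is a polynomial $A$ of degree at most $L$, divisible by $\prod(z-\zeta_i)$, such that $|A|\le1$ on the closed unit disc and $\|1-A\|\le Cd/\sqrt L$, with $C$ absolute.
\end{lemma}
\begin{proof}
Let $K=\lfloor L/d\rfloor$ and $S(\theta)=|\sum_{l=0}^Ke^{il\theta}|^2/(K+1)^2$ for $|\theta|\le\pi$. We have $S(\theta)\le\pi^2/((K+1)\theta)^2$, and $1-S(\theta)\ge cK^2\theta^2$ when $(K+1)|\theta|\le2\pi$. Thus $S(\theta)\le(1+cK^2\theta^2)^{-1}$.

By the Fej\'er--Riesz theorem, $1-S(\theta)=|A_0(e^{i\theta})|^2$ for a polynomial $A_0$ of degree at most $K$ with $A_0(0)>0$ and no zeros in the open unit disc. Then $A_0(1)=0$, $|A_0|\le1$ on the disc, and
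\[
2\log A_0(0)=\frac1{2\pi}\int_{-\pi}^\pi\log(1-S)\,d\theta\ge-\frac1{2\pi}\int_\R\log\Big(1+\frac1{cK^2\theta^2}\Big)d\theta=-\frac CK .
\]
Take $A(z)=\prod_iA_0(z/\zeta_i)$. Then $\|1-A\|^2\le2-2A(0)\le Cd/K\le Cd^2/L$.
\end{proof}

Below $\|\cdot\|_p$ is the $\ell^p$ norm on $\R^{n+1}$.

\begin{lemma}\label{flat}
Let $a\in\mathcal R$, $X=Z(a)$ and $F=F_X$. For $p\in\{q,3\}$,
\[
\|P_Fa\|_p+\big\|\big(\lambda_j(F)^{1/2}\big)_j\big\|_p\le C\delta^{1/2-1/p}\log^7(1/\delta).
\]
\end{lemma}
\begin{proof}
Let $L_r=\delta^{-2^r}$, and let $r^*$ be the least $r\ge0$ with $L_{r+1}>\sqrt n$. Then $L_0\le n<L_{r^*}^4$, and $L_r\le\sqrt n$ for $1\le r\le r^*$. Put $\Omega_{r^*}=\omega_*\omega_X^2$. For $-1\le r<r^*$ let $\Omega_r$ be the factor of $\Omega_{r^*}$ formed by its zeros with $|\log|x||>1/L_{r+1}$. Zeros are counted with multiplicity throughout. The spaces $F_r=V(\Omega_r)$ increase from $F_{-1}=\{0\}$ to $F_{r^*}=F$.

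Fix $0\le r\le r^*$ and write $L=L_r$. The zeros of $\Omega_r$ come from intervals $J_i$ with $T_i\le L^4$. By Lemma~\ref{reg}, $\deg\Omega_r\le d:=\lceil C\log^2L\rceil$. We claim that
\begin{gather}
\|u\|_\infty\le Cd^2L^{-1/2}|u|\quad\text{for }u\in F_r\cap F_{r-1}^\perp,\label{eq-c1}\\
|P_{F_r}a|\le C\sqrt d\,\log^{3/2}L.\label{eq-c2}
\end{gather}

\emph{Proof of~\eqref{eq-c1}.} We estimate $u_j$. Reversing the order of the coordinates replaces each zero by its reciprocal, so we may assume $j\le n/2$.

Let $x_1,\dots,x_e$ be the zeros of $\Omega_r$ with $|x|<e^{-1/L}$. There are none if $r=0$. Otherwise they are zeros of $\Omega_{r-1}$, and $|x_i|\le e^{-1/\sqrt n}$. Put
\[
B(z)=\prod_{i=1}^e\frac{z-x_i}{1-x_iz}=\sum_{l\ge0}\beta_lz^l,\qquad W(z)=\sum_{l=0}^j\beta_{j-l}z^l .
\]
The functions $z^lB$, $l\ge0$, form an orthonormal basis of $BH^2$, so $BW$ is the projection of $z^j$ onto $BH^2$. Since $u\perp F_{r-1}$, we have $G_u\in BH^2$. Hence $u_j=\langle G_u,BW\rangle$.

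Hardy's inequality~\cite{Du} states that $\sum|b_l|/(l+1)\le\pi\|\sum b_lz^l\|_{H^1}$. We apply it to $B'$, whose modulus has mean $e$ on the unit circle. It gives $|W|\le\sum|\beta_l|\le1+\pi d$ on the circle.

Apply Lemma~\ref{hal}, with degree $\lfloor L/4\rfloor$, to the points $e^{1/L}x$, where $x$ runs over the other zeros of $\Omega_r$. Put $A_1(z)=A(e^{1/L}z)$. Then $\|1-A_1\|\le e^{1/4}\|1-A\|\le Cd/\sqrt L$. Next put
\[
A_2(z)=\prod_{i=1}^e\big(1-(x_iz)^K\big),\qquad K=\lfloor n/4d\rfloor .
\]
Since $d\le C\log^2n$, we have $|1-A_2|\le(1+e^{-K/\sqrt n})^d-1\le1/n$ on the circle. Moreover, $BA_2$ is a polynomial of degree at most $n/4$.

Thus $BWA_1A_2$ is a polynomial of degree at most $n$ divisible by $\Omega_r$. As $\Omega_r$ is real, the real and imaginary parts of its coefficient vector are both orthogonal to $u$. Therefore
\[
|u_j|=|\langle G_u,BW(1-A_1A_2)\rangle|\le|u|\,(1+\pi d)\,\|1-A_1A_2\|\le Cd^2L^{-1/2}|u| .
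\]

\emph{Proof of~\eqref{eq-c2}.} Let $u\in F_r$ and $|u|=1$. Then $u_j=\sum_xP_x(j)x^j$, where $x$ runs over the distinct zeros of $\Omega_r$, all real and nonzero, and $P_x$ is a real polynomial of degree less than the multiplicity of $x$. So, on the indices of a fixed parity, $u_j$ is the value at $j$ of a real exponential polynomial of order at most $d$. By Rolle's theorem such a function, and likewise its derivative, has fewer than $d$ real zeros or vanishes identically.

Hence $\{j:\min(j,n-j)\le L^4\}$ splits into at most $8d$ progressions $S$ with difference $2$, on each of which $u$ is monotone and does not change sign. List the values $|u_j|$, $j\in S$, as $w_1\ge w_2\ge\dots$, starting from the appropriate end of $S$. On $S$ we have $D_j\le2L^4$. Summation by parts, (R1) and the Cauchy--Schwarz inequality give
\[
\Big|\sum_{j\in S}u_ja_j\Big|\le\log(2L^4)\sum_iw_i(\sqrt i-\sqrt{i-1})\le C\log^{3/2}L\,\Big(\sum_{j\in S}u_j^2\Big)^{1/2}.
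\]
These indices thus contribute at most $C\sqrt d\log^{3/2}L$ to $|\langle u,a\rangle|$.

If $r=r^*$, there are no other indices. Let $r<r^*$ and $t=\min(j,n-j)>L^4$, and put $K=\lfloor t/d\rfloor$. With products over the zeros of $\Omega_r$, the expression
\[
z^j\prod_{|x|<1}\big(1-(x/z)^K\big)\prod_{|x|>1}\big(1-(z/x)^K\big)
\]
is a polynomial of degree at most $n$ divisible by $\Omega_r$, so it is orthogonal to $G_u$. Since $L^2<\sqrt t$ and $d\le C\log^2t$, this gives $|u_j|\le(1+e^{-K/L^2})^d-1\le t^{-3}$. Also $|a_j|\le2t$. These indices contribute at most $1$, which proves~\eqref{eq-c2}.

\emph{Summation over $r$.} By~\eqref{eq-c1} and interpolation, $\|u\|_p\le Cd^2L^{1/p-1/2}|u|$ on $F_r\cap F_{r-1}^\perp$. Apply this to the projection of $a$ onto that space, whose length is bounded by~\eqref{eq-c2}. Apply it also to the vectors, at most $d$ in number, of an orthonormal basis of that space. For any orthonormal basis $\{u\}$ of $F$ we have $\lambda_j(F)^{1/2}\le\sum_u|u_j|$. So the quantity in the lemma is at most
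\[
C\sum_{r\ge0}L_r^{1/p-1/2}\log^7L_r\le C\delta^{1/2-1/p}\log^7(1/\delta).\qedhere
\]
\end{proof}

\subsection{Comparison of the two laws}
We use the factorization behind~\eqref{eq-GKZ}. Let $X=\{x_1<\dots<x_k\}$, $0\le k\le n$. The Jacobian of $(x_1,\dots,x_k,t)\mapsto\omega_XQ_t$ is the product of a Vandermonde determinant and the resultant of $\omega_X$ and $Q_t$. Its modulus is $\prod_{i<j}|x_i-x_j|\prod_i|Q_t(x_i)|$. By the area formula, for every Borel function $g\ge0$ on $\R^{n+1}$,
\begin{equation}\label{eq-area}
\int\ind\{Z(a)\in\mathcal B\}\,g(a)\,da=\int_{\mathcal B}J(X)\,\mathcal I_X(g)\,dX,
\end{equation}
where
\[
\mathcal I_X(g)=\int_{V(\omega_X)^\perp}\ind\{Z(a)=X\}\,w_X(a)g(a)\,da,\qquad w_X(a)=\prod_{x\in X}\Big|\frac{G_a}{\omega_X}(x)\Big| .
\]
Here $dX$ is Lebesgue measure on the $k$-point sets, summed over $k\le n$, with unit mass at $\varnothing$. The factor $J(X)>0$ does not depend on $g$.

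Fix $X$ and put $F=F_X$ and $H=F\cap V(\omega_X)^\perp$. As in the proof of Theorem~\ref{exact}, $V(\omega_X)^\perp=H\oplus F^\perp$, and $w_X$ is constant along $F^\perp$. For $y\in H$ let
\[
\chi(y)=\int_{F^\perp}\ind\{y+b\in\mathcal R,\ Z(y+b)=X\}\,\varphi_{F^\perp}(b)\,db .
\]
This function is even and takes values in $[0,1]$. Put $f(a)=\prod_jf_j(a_j)$ and $\varepsilon=\delta^{q/2-1}\log^{42}(1/\delta)$. We claim that
\begin{equation}\label{eq-fibre}
\int_{F^\perp}\ind\{Z(y+b)=X\}\,f(y+b)\,db\ge\chi(y)\big(1+h_F(y)-C\varepsilon\big)\varphi_F(y).
\end{equation}
This is trivial unless $\chi(y)>0$ and the bracket is positive. In that case $y=P_Fa$ for some $a\in\mathcal R$ with $Z(a)=X$. Take
\[
\eta_j=|y_j|+\lambda_j(F)^{1/2}+1/D_j .
\]
By Lemma~\ref{flat} and $\sum D_j^{-2}\le C\delta$, we have $\Delta=\|\eta\|_q^q+\|\eta\|_3^6\le C\varepsilon$. Since $1/\eta_j\le D_j$, Lemma~\ref{stab} shows that $Z(y+b)=X$ whenever $\prod_j\tilde f_j(y_j+b_j)>0$. So the left side of~\eqref{eq-fibre} is at least $\tilde p_F(y)$, and the claim follows from~\eqref{eq-llt}.

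Multiply~\eqref{eq-fibre} by $w_X(y)$ and integrate over $H$. The term containing $h_F$ is odd and disappears. With $\varphi$ the density of $\gamma$, we get $\mathcal I_X(f)\ge(1-C\varepsilon)\mathcal I_X(\ind_{\mathcal R}\varphi)$ for every $X$. By~\eqref{eq-area} and Lemma~\ref{reg},
\[
\P(Z(\xi)\in\mathcal B)\ge(1-C\varepsilon)\P(Z(\gamma)\in\mathcal B,\ \gamma\in\mathcal R)\ge\P(Z(\gamma)\in\mathcal B)-C\varepsilon .
\]
The same inequality for the complement of $\mathcal B$ gives the theorem. \qed

\section{Proof of Proposition~\ref{lev}}
Put $d=\deg\Omega$. Since $\lambda_j\le1$, we may assume $N\ge4d$. Then the zeros of $\Omega$ are nonzero, and $L=\lfloor(N-1)/2\rfloor$ satisfies $L\ge N/4\ge d$.

Fix $j$ and let $\zeta$ be a zero of $\Omega$. By log-concavity, the indices $i$ with $v_i|\zeta|^i\ge\frac12v_j|\zeta|^j$ form an interval. It contains $j$ and has at least $2L+1$ elements, so it contains $j+L$ or $j-L$. Call $\zeta$ a \emph{right} zero in the first case, and a \emph{left} zero otherwise.

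If right zeros exist, define $R>0$ by $v_{j+L}R^L=v_j/2$; they satisfy $|\zeta|\ge R$. If left zeros exist, define $r>0$ by $v_{j-L}r^{-L}=v_j/2$; they satisfy $|\zeta|\le r$. Whenever the quantities are defined, log-concavity gives
\begin{equation}\label{eq-w}
\frac{v_j}{v_{j+l}}\le2R^l\ \ (0\le l\le L),\qquad\frac{v_j}{v_{j+l}}\le2r^l\ \ (-L\le l\le0),\qquad\Big(\frac rR\Big)^L\le4 .
\end{equation}

Let $A$ be the polynomial of Lemma~\ref{hal} for the points $\zeta/R$ with $\zeta$ right, and let $B$ be the one for the points $r/\zeta$ with $\zeta$ left. Consider
\[
U(z)=1-A(z/R)B(r/z)=\sum_{|l|\le L}u_lz^l .
\]
If one type of zeros is absent, we omit its factor and use only the circle belonging to the other type. On each of the circles $|z|=R$ and $|z|=r$, one of the two factors is bounded by $1$. Hence $|U(z)|\le|1-A(z/R)|+|1-B(r/z)|$ there. By Parseval's identity and the last inequality in~\eqref{eq-w},
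\[
\sum_l|u_l|^2R^{2l}\le Cd^2/L,\qquad\sum_l|u_l|^2r^{2l}\le Cd^2/L .
\]

The function $v_jz^j(1-U(z))$ is a polynomial of degree at most $n$ divisible by $\Omega$. Since $\Omega$ is real, this stays true when the coefficients are replaced by their real parts. So $e_j-b\in V(\Omega)^\perp$, where $b_{j+l}=(v_j/v_{j+l})\Re u_l$ and the other coordinates of $b$ are zero. By~\eqref{eq-w},
\[
\lambda_j(V(\Omega))=\operatorname{dist}(e_j,V(\Omega)^\perp)^2\le|b|^2\le Cd^2/L\le Cd^2/N ,
\]
as required. \qed

\end{document}
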